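# Sharp Limits of Age-Threshold Scheduling for Single-Source Remote Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inference error is a non-monotonic function of the Age of Information (AoI), the optimal scheduler of Shisher, Sun, and Hou applies a threshold to an index rather than to the AoI. In this paper, we determine how much this distinction can matter. We consider one source, one non-preemptive channel with i.i.d. finite-mean transmission times, signal-agnostic policies, and errors in $[0,p_0]$. We prove that the error of the best age-threshold policy is at most the harmonic mean of the optimal error and $p_0$. For every finite buffer size, this bound is tight at every error level, even for policies that may wait on any fixed number $k$ of AoI intervals. An age threshold therefore guarantees exactly $1/2$ of the optimal gain, where gain means error reduction below $p_0$. With an unlimited buffer, the guarantee is exactly $2/3$. Finally, for a fixed finite buffer and transmission times at most $\rho\ge200$ times their mean, the worst-case excess error with $k$ intervals is $\Theta(p_0\min\{1,(\ln\rho)/k\})$. For an unlimited buffer and no bound on transmission times, it is $\Theta(p_0\ln(k+1)/k)$.

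## I. Introduction

A remote predictor works with features that have aged in transit. If its error is a non-decreasing function of the AoI [2], optimal scheduling is simple: send a fresh feature once the channel is idle and the AoI has reached a threshold [3], [4].

Shisher, Sun, and Hou [1] showed that inference errors need not be monotonic, and they changed this rule in two ways. The transmitter may select an old feature from a buffer, and it sends when an index $\gamma(\Delta(t))$ of the AoI $\Delta(t)$ reaches a threshold. Because $\gamma$ can oscillate, the transmitter may wait on many separate intervals of AoI values. They identify this as a central departure from earlier work, but do not quantify its benefit.

We ask how much the index can improve on an age threshold, how many waiting intervals are needed, and whether the buffer can replace them. Our results for the single-source model of [1], with errors in $[0,p_0]$, are as follows:

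- The best age-threshold policy has error at most the harmonic mean of the optimal error and $p_0$ (Theorem 1). Hence the index can at most halve the error and at most double the gain.
- For every finite buffer size and every $k$, we construct examples on which no policy with $k$ waiting intervals beats this bound by more than an arbitrarily small amount (Theorem 2). In the worst case, any fixed number of intervals is no better than one threshold.
- If the buffer is enlarged by the largest transmission time, an age threshold achieves $2/3$ of the original optimal gain. This fraction is tight even for an unlimited buffer (Theorem 3).
- We determine the worst-case excess error of $k$ waiting intervals up to absolute constants (Theorems 4–5). With a fixed finite buffer, the number of intervals needed for a given small excess error grows logarithmically in the peak-to-mean ratio of the transmission time. With an unlimited buffer, it is bounded independently of the channel.

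### A. Related Works

Threshold policies for non-decreasing AoI penalties were developed in [3], [4]. Index policies for non-monotonic penalties originate in [5], [1], and were extended to variable feature lengths [6] and two-way delay [7]. These works characterize optimal policies. To our knowledge, no earlier work gives worst-case guarantees for simpler waiting rules under non-monotonic penalties. The multi-threshold policies of [8] concern a different decision, namely preemption for minimizing average AoI.

Several of our ideas have precedents outside the AoI literature. Comparing one threshold with a stronger benchmark is the theme of prophet inequalities [9]. The proof of Theorem 1 uses an independent sample as a threshold, as in single-sample pricing and stopping [10], [11]. Counting waiting intervals is analogous to menu-size complexity [12], and our hard transmission-time distributions resemble the equal-revenue distributions of auction theory. We use no theorem from these works.

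## II. Threshold Scheduling in Remote Inference: Model and Performance

### A. Remote Inference Model

We use the selection-from-buffer model of [1], with buffer size $B\in\{1,2,\ldots,\infty\}$. Feature $i$ is taken from buffer position $b_i$, where $0\le b_i<B$. It is submitted in slot $S_i$ and delivered in slot $D_i=S_i+T_i$, where $S_0=0$ and $S_{i+1}\ge D_i$. The $T_i$ are i.i.d. copies of a positive integer random variable $T$ with mean $\mu<\infty$. Let $T_{\max}\le\infty$ be the supremum of its support. The AoI is
$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}.$$

The inference error in slot $t$ is $p(\Delta(t))$, where $p:\{1,2,\ldots\}\to[0,p_0]$ is arbitrary and $p_0>0$. We call $r(\delta)=p_0-p(\delta)$ the *gain*. For a Bayes predictor with a non-negative loss, one may take $p_0$ to be the error without any feature. Then $r(\delta)$ is the $L$-mutual information $I_L(Y_t;X_{t-\delta})$ of [1] between the target and the feature.

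### B. Scheduling Policies and Problem Formulation

A causal, signal-agnostic policy chooses $(S_i,b_i)$ using past transmission times and private randomness. The optimal error over these policies is
$$\bar p_{\rm opt}(B)=\inf\ \limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{t=0}^{K-1}p(\Delta(t)).$$

For a function $\sigma$ with $\sigma(t)\ge t$ and $\mathbb E[\sigma(T)]<\infty$, the policy $(b,\sigma)$ sets $b_i=b$ and $S_{i+1}=S_i+\sigma(T_i)$.

**Definition 1 (Interval Policies).** Let $\mathcal S$ contain all but finitely many positive integers, and let $\sigma(t)=\min\{s\in\mathcal S:s\ge t\}$. The maximal runs of positive integers missing from $\mathcal S$ are the *waiting intervals*. If there are at most $k$ of them, $(b,\sigma)$ is a *$k$-interval policy*. If $\sigma(t)=\max\{t,\alpha\}$, it is an *age-threshold policy*.

An interval policy sends when the channel is idle and $\Delta(t)-b\in\mathcal S$. The index rule of [1, Theorems 4–5] likewise sends on a set of ages, namely $\{\delta:\gamma(\delta)\ge\bar p_{\rm opt}\}$.

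Let $\bar p_{\rm th}(B)$ and $\bar p_k(B)$ be the infima of the average error over age-threshold and $k$-interval policies, including the choice of $b<B$. The corresponding gains $G_{\rm opt}$, $G_{\rm th}$, and $G_k$ are $p_0$ minus these errors. For $k\ge1$, we have $G_{\rm th}\le G_k\le G_{\rm opt}$.

Define $\varphi(y)=\mathbb E[r(y+T)]\in[0,p_0]$ and
$$A(b,\sigma)=\sum_{y\ge0}\varphi(b+y)\,\mathbb P(\sigma(T)>y),\qquad \ell(\sigma)=\sum_{y\ge0}\mathbb P(\sigma(T)>y).\tag{1}$$
Note that $\ell(\sigma)=\mathbb E[\sigma(T)]\ge\mu$.

**Lemma 1.** The following statements hold.

(a) The average gain of $(b,\sigma)$ is $A(b,\sigma)/\ell(\sigma)$.

(b) For every $B\le\infty$, $G_{\rm opt}(B)=\sup_kG_k(B)$.

*Proof.* Part (b) is a version of the structural result of [1]. Appendix A gives a direct proof of both parts that also covers $B=\infty$. ∎

The next lemma shows that all of our examples are actual inference problems.

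**Lemma 2.** Suppose that $p$ and $p_0$ are integer-valued and $p(\delta)=p_0$ for all $\delta>d$. Then some stationary finite-alphabet process $(Y_t,X_t)$ has Bayes log-loss $H(Y_t|X_{t-\delta})=p(\delta)$ bits for all $\delta\ge1$.

*Proof.* Let the $Y_t$ be i.i.d. uniform on $\{0,1\}^{p_0}$. Let $X_t$ list the first $r(\delta)$ bits of $Y_{t+\delta}$ for $\delta=1,\ldots,d$. Then $X_{t-\delta}$ consists of $r(\delta)$ bits of $Y_t$ and data independent of $Y_t$. ∎

This is a reaction prediction problem: the sensor observes $V_t=Y_{t+d}$, and the target follows it after $d$ slots.

## III. Age Thresholds for Inference Error Minimization: The Fixed-buffer Case

**Theorem 1.** For every $B\le\infty$,
$$\bar p_{\rm th}(B)\le\frac{2p_0\,\bar p_{\rm opt}(B)}{p_0+\bar p_{\rm opt}(B)}.\tag{2}$$
In particular,
$$\bar p_{\rm th}\le2\bar p_{\rm opt},\qquad G_{\rm th}\ge\tfrac12G_{\rm opt},\qquad \bar p_{\rm th}-\bar p_{\rm opt}\le(3-2\sqrt2)\,p_0.\tag{3}$$

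*Proof.* See Appendix B. ∎

The proof replaces a policy $(b,\sigma)$ by a random age threshold distributed as $\sigma(T)$. One might hope that a few additional waiting intervals would improve the guarantee. They do not.

**Theorem 2.** Fix $B<\infty$, $k\ge1$, $x\in(0,1)$, and $\epsilon>0$. There is an instance with $p_0=1$, $p(\delta)\in\{0,1\}$, and bounded $T$ such that
$$\bar p_{\rm opt}(B)\le x+\epsilon,\qquad \bar p_k(B)\ge\frac{2x}{1+x}-\epsilon.$$

*Proof sketch.* Most transmissions take one slot, and the rest are spread over $n\gg k$ widely separated scales. After each long transmission, a different range of ages has zero error. These ranges supply half of the available gain. Collecting that half requires either one waiting interval per scale or extremely long waits. See Appendix C for the full proof. ∎

Taking $x\to0$, $x\to1$, and $x=\sqrt2-1$ shows that the three constants in (3) are optimal for every finite $B$. They remain optimal if age thresholds are replaced by $k$-interval policies.

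## IV. Age Thresholds for Inference Error Minimization: The Enlarged-buffer Case

The useful ages in Theorem 2 lie beyond the reach of the buffer. A larger buffer lets a threshold policy start directly at any age where the original policy would begin to wait.

**Lemma 3.** Let $B'\ge B+T_{\max}$ and $b<B$. If $x$ is in the support of $T$ and $c\ge x$, then
$$\sum_{y=x}^{c-1}\varphi(b+y)\le G_{\rm th}(B')\,(c-x+\mu).$$

*Proof.* Use position $b+x<B'$ and threshold $c-x$. In (1), this policy has $A$ at least the left side and $\ell\le c-x+\mu$. ∎

**Theorem 3.** The following statements hold.

(a) If $B'\ge B+T_{\max}$, and in particular if $B=B'=\infty$, then
$$G_{\rm th}(B')\ge\tfrac23\,G_{\rm opt}(B).$$

(b) For every $\epsilon>0$, there is an instance with $p_0=1$, $p(\delta)\in\{0,1\}$, and two equally likely transmission times such that $G_{\rm th}(\infty)<(\tfrac23+\epsilon)\,G_{\rm opt}(1)$.

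*Proof sketch.* By (1), a policy is described by its weights $\mathbb P(\sigma(T)>y)$. We cover part of these weights with a suitably distributed random threshold and the remainder with Lemma 3. Each step wastes at most $\ell(\sigma)/4$ slots. See Appendix D for the full proof. ∎

The improvement concerns the gain. The worst-case ratio of errors does not change.

**Corollary 1.** For every $k\ge1$ and $\epsilon>0$, some instance with bounded $T$ has $\bar p_k(\infty)>(2-\epsilon)\,\bar p_{\rm opt}(\infty)$.

*Proof.* See Appendix E. ∎

## V. The Number of Waiting Intervals Needed for Near-optimality

**Theorem 4.** For $k\ge2$ and $\rho\ge1$, let $\varepsilon(k,\rho)=(1+\rho)^{1/(k-1)}-1$.

(a) If $T_{\max}\le\rho\mu$, then $G_{\rm opt}(B)\le(1+2\varepsilon(k,\rho))\,G_k(B)$.

(b) If $B'\ge B+T_{\max}$, then $G_{\rm opt}(B)\le(1+2\varepsilon(k,k)+1/k)\,G_k(B')$.

*Proof.* See Appendix F. ∎

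Both rates are optimal. Let $\Gamma(k,\rho,B)$ be the supremum of $(\bar p_k(B)-\bar p_{\rm opt}(B))/p_0$ over all instances with $T_{\max}\le\rho\mu$. The value $\rho=\infty$ imposes no restriction.

**Theorem 5.** For $k\ge1$ and $200\le\rho\le\infty$,
$$\Gamma(k,\rho,B)=\begin{cases}\Theta\left(\min\left\{1,\dfrac{\ln\rho}{k}\right\}\right),&B<\infty,\\[3mm]\Theta\left(\dfrac{\ln\min\{\rho,k+1\}}{k}\right),&B=\infty,\end{cases}$$
where the implied constants are absolute. The lower bounds hold even for $p_0=1$ and $p(\delta)\in\{0,1\}$.

*Proof.* See Appendix G. ∎

Consider guaranteeing an excess error of at most $\epsilon p_0$ for small $\epsilon$. With a fixed finite buffer and $200\le\rho<\infty$, this takes $\Theta(\epsilon^{-1}\ln\rho)$ waiting intervals. With an unlimited buffer, $\Theta(\epsilon^{-1}\ln(1/\epsilon))$ intervals are necessary and sufficient over all finite-mean transmission times.

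## VI. Conclusions

For single-source remote inference with i.i.d. transmission times and a fixed finite buffer, the harmonic-mean bound (2) describes the largest possible advantage of the index policy over an age threshold. No fixed number of waiting intervals reduces this worst-case advantage. An unlimited buffer raises the guaranteed fraction of the gain from $1/2$ to $2/3$ and makes a channel-independent number of intervals nearly optimal. We have not determined the full analogue of the curve (2) for an unlimited buffer, or the best constants in Theorem 5.

## References

[1] M. K. C. Shisher, Y. Sun, and I.-H. Hou, "Timely communications for remote inference," arXiv:2404.16281, 2024.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

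[4] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, no. 3, 2019.

[5] M. K. C. Shisher and Y. Sun, "How does data freshness affect real-time supervised learning?" in *ACM MobiHoc*, 2022.

[6] M. K. C. Shisher, B. Ji, I.-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

[7] C. Ari, M. K. C. Shisher, E. Uysal, and Y. Sun, "Goal-oriented communications for remote inference with two-way delay," arXiv:2311.11143, 2023.

[8] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Preemption revisited: Multi-threshold preemption policies for AoI minimization," arXiv:2605.16225, 2026.

[9] E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Ann. Probab.*, vol. 12, 1984.

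[10] P. Dhangwatnotai, T. Roughgarden, and Q. Yan, "Revenue maximization with a single sample," *Games Econ. Behav.*, vol. 91, 2015.

[11] A. Rubinstein, J. Z. Wang, and S. M. Weinberg, "Optimal single-choice prophet inequalities from samples," in *ITCS*, 2020.

[12] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," *J. Econ. Theory*, vol. 183, 2019.

## Appendix A: Proof of Lemma 1

Throughout the appendices, $T'$ is an independent copy of $T$, and $[x,y)$ denotes an interval of integers.

*Part (a).* Let $R(x)=\sum_{1\le\delta<x}r(\delta)$. During the cycle $[D_i,D_{i+1})$, the AoI runs through $[b+T_i,\ b+\sigma(T_i)+T_{i+1})$. The expected cycle length is $\ell(\sigma)$, and the expected cycle gain is
$$\mathbb E[R(b+\sigma(T)+T')-R(b+T)]=\mathbb E[R(b+\sigma(T)+T')-R(b+T')]=A(b,\sigma).$$
The cycle gains and lengths are stationary, integrable, and 1-dependent. The strong law of large numbers and bounded convergence give (a).

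*Part (b).* Let $g=\sup_kG_k(B)$ and $\Psi_b(s)=\sum_{y=0}^{s-1}(\varphi(b+y)-g)$. Fix a horizon $K$. The least maximizer of $\Psi_b(s)$ over $t\le s\le\max\{t,K\}$, as a function of $t$, is the interval policy with
$$\mathcal S=\{s<K:\Psi_b(s)\ge\Psi_b(s')\text{ for all }s\le s'\le K\}\cup[K,\infty).$$
Hence, for every $b<B$,
$$\mathbb E\max_{T\le s\le\max\{T,K\}}\Psi_b(s)\le0.\tag{4}$$

Take any causal policy, and let $I$ be the first index with $S_I\ge K$. Replace $S_I$ by $\max\{D_{I-1},K\}$, which changes nothing before slot $K$. For $i<I$, we now have $T_i\le S_{i+1}-S_i\le\max\{T_i,K\}$.

Condition on the history up to the choice of $(S_i,b_i)$, with $S_i<K$. By the calculation in (a), the gain of cycle $i$ minus $g(S_{i+1}-S_i)$ has the same conditional mean as $\Psi_{b_i}(S_{i+1}-S_i)$. By (4), this mean is at most zero.

Summing over $i<I\le K$ and using $r\ge0$, the expected gain before slot $K$ is at most
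$$p_0\mu+g\,\mathbb E[S_I]\le p_0\mu+g\Big(K+\mathbb E\max_{i<K}T_i\Big)=gK+o(K),$$
because $T$ is integrable. Thus $G_{\rm opt}(B)\le g$. The reverse inequality is immediate. ∎

## Appendix B: Proof of Theorem 1

Fix an interval policy $(b,\sigma)$ with average error $\bar p$, and let $\alpha=\sigma(T')$. Put
$$Q(y)=\mathbb P(\sigma(T)>y),\qquad Q'(y)=\mathbb P(\max\{T,\alpha\}>y).$$
Since $\sigma(T)\ge T$, we have $Q\le Q'\le2Q$.

Let $A=\sum_y\varphi(b+y)Q(y)$ and $C=\sum_y(p_0-\varphi(b+y))Q(y)$, so that $\bar p=p_0C/(A+C)$. Define $A'$ and $C'$ in the same way from $Q'$. Then $A'\ge A$ and $C'\le2C$.

For each value of $\alpha$, the expected cycle error of the threshold policy is at least $\bar p_{\rm th}$ times its expected cycle length. Averaging over $\alpha$ gives
$$\bar p_{\rm th}\le\frac{p_0C'}{A'+C'}\le\frac{2p_0C}{A+2C}=\frac{2p_0\bar p}{p_0+\bar p}.$$
Lemma 1(b) now yields (2). For (3), note that $h(x)=2x/(1+x)$ satisfies $h(x)\le2x$, $1-h(x)\ge(1-x)/2$, and $h(x)-x\le3-2\sqrt2$ on $[0,1]$. ∎

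## Appendix C: Proof of Theorem 2

### A. A Family of Instances

Take positive integers $M<t_1<\cdots<t_{n+1}$ and a finite set $\mathcal G$ of non-negative integers. Let
$$\mathbb P(T=t_j)=\frac{M}{nt_j}\quad(1\le j\le n),\qquad \mathbb P(T=1)=1-\eta,$$
where $\eta=\sum_{j\le n}M/(nt_j)\le M/t_1$. Set $p_0=1$. Let $p(\delta)=0$ if $\delta-1\in\mathcal G$, and $p(\delta)=1$ otherwise. We use three facts.

- **(F1)** We have $|\varphi(y)-\mathbf 1_{\mathcal G}(y)|\le\eta$. Hence $A(b,\sigma)\le\mathbb E\,|\mathcal G\cap[b,b+\sigma(T))|+\eta\,\ell(\sigma)$.
- **(F2)** We have $\ell(\sigma)\ge M+(1-\eta)\sigma(1)$.
- **(F3)** Under a $k$-interval policy, at most $k$ indices $j\le n$ satisfy $t_j<\sigma(t_j)\le t_{j+1}$. Indeed, these values $\sigma(t_j)$ are distinct, and each immediately follows a waiting interval.

### B. Choice of Parameters

Fix $n$ and a rational $\kappa>0$. Let $W\to\infty$ through the integers, and let $M$ be a multiple of $W$ for which $\kappa M$ is an integer. Take
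$$t_j=MW^j,\qquad \mathcal G=[0,\kappa M)\cup\bigcup_{j\le n}[t_j,(1+\kappa)t_j).$$
Then $\eta\to0$ and $B/M\to0$.

The policy with $b=0$, $\sigma(1)=\kappa M$, and $\sigma(t_j)=(1+\kappa)t_j$ has $A\ge2\kappa M(1-\eta)$ and $\ell\le(1+2\kappa)M$. Therefore,
$$\bar p_{\rm opt}(B)\le\frac1{1+2\kappa}+o(1).\tag{5}$$

Let $q=\kappa/(1+\kappa)$, so that $(1-q)\kappa=q$. Let $\zeta=\kappa/(W-1)$ and $N(s)=|\mathcal G\cap[0,s)|$. If $s<t_1$, then
$$N(s)=\min\{s,\kappa M\}\le qs+(1-q)\kappa M=qs+qM.$$
If $s\ge t_1$, let $j\le n$ be the largest index with $t_j\le s$. Then $N(t_j)\le\zeta t_j$, and
$$N(s)\le\zeta t_j+\min\{s-t_j,\kappa t_j\}\le(\zeta+q)s.$$

Consider any $k$-interval policy, and let $m$ count the indices $j\le n$ with $\sigma(t_j)=t_j$. For these indices we use $N(t_j)\le\zeta t_j$, which saves $qM/n$ each in expectation. By (F1),
$$A(b,\sigma)\le(q+\zeta+\eta)\,\ell(\sigma)+qM(1-m/n)+B.$$
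If $\sigma(t_j)>t_{j+1}$ for some $j$, then $\ell(\sigma)\ge MW/n$. Otherwise, $m\ge n-k$ by (F3), and $\ell(\sigma)\ge M$ by (F2). In both cases $A/\ell\le q+k/n+o(1)$, uniformly over the policies. Hence,
$$\bar p_k(B)\ge\frac1{1+\kappa}-\frac kn-o(1).\tag{6}$$

The harmonic mean of $1$ and $1/(1+2\kappa)$ is $1/(1+\kappa)$. Choose $\kappa$ so that $1/(1+2\kappa)$ is close to $x$, then take $n$ large, and finally take $W$ large in (5)–(6). ∎

## Appendix D: Proof of Theorem 3

Define
$$w(u)=\min\Big\{1,\frac{1-u}{4u}\Big\},\qquad V(u)=\begin{cases}\frac14,&0\le u\le\frac12,\\[1mm]\frac54-u-\frac1{4u},&\frac12\le u\le1,\end{cases}$$
with $w(0)=1$. Both functions are non-increasing on $[0,1]$ and vanish at $1$.

**Lemma 4.** For $0\le u\le v\le1$, we have $[v(1-w(u))-u]^+\le V(u)-V(v)$.

*Proof.* The right side is non-negative, and the left side is zero if $u\le1/5$. For $u>1/5$, it suffices to bound
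$$z=v(1-w(u))-u=\frac{5v}4-u-\frac v{4u}.$$
If $u\ge1/2$, then
$$V(u)-V(v)-z=\frac{1-v}4\Big(1+\frac1v-\frac1u\Big)\ge0.$$
If $u<1/2$, the AM–GM inequality gives $z\le5v/4-\sqrt v$, which is negative when $v\le1/2$. When $v>1/2$,
$$V(u)-V(v)-z\ge\Big(\frac1{2\sqrt v}\Big)^2-\Big(1-\frac{\sqrt v}2\Big)^2\ge0,$$
because $\sqrt v+1/\sqrt v\ge2$. ∎

*Part (a).* Fix an interval policy $(b,\sigma)$ with $b<B$. Write
$$a=G_{\rm th}(B'),\quad \ell=\ell(\sigma),\quad F(y)=\mathbb P(T\le y),\quad U(y)=\mathbb P(\sigma(T)\le y).$$
Let $\alpha$ be independent of $T$, with $\mathbb P(\alpha>y)=w(U(y))$ for $y\ge0$. This defines a positive integer random variable. Its mean is finite because $\sum_y(1-U(y))=\ell<\infty$.

Put $Q'(y)=\mathbb P(\max\{T,\alpha\}>y)$. Averaging over threshold policies gives
$$\sum_y\varphi(b+y)Q'(y)\le a\sum_yQ'(y).\tag{7}$$
The difference between the weights of the two policies is
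$$e(y)=1-U(y)-Q'(y)=F(y)\big(1-w(U(y))\big)-U(y).$$
Since $F\ge U$, its negative part satisfies $e^-\le Uw(U)\le(1-U)/4$. Hence,
$$\sum_ye^-(y)\le\ell/4.\tag{8}$$

Next, let $c_1<c_2<\cdots$ be the support points of $\sigma(T)$. Set $c_0=0$ and $u_j=U(c_j)$. Since $c_j\in\mathcal S$ for $j\ge1$, we have $F(c_j)=u_j$. If there is a last support point, $e$ vanishes from that point on.

On the block $[c_{j-1},c_j)$, the function $U$ equals $u_{j-1}$, while $F$ rises from $u_{j-1}$ to at most $u_j$. Thus, on this block, $e^+$ starts at zero, is non-decreasing, and jumps only at support points of $T$. By Lemma 4, it is at most $V(u_{j-1})-V(u_j)$.

It follows that $e^+$ is a non-negative combination of indicators of intervals $[x,c_j)$, with each $x$ in the support of $T$. The coefficients sum to at most $\sum_j(V(u_{j-1})-V(u_j))\le1/4$. Applying Lemma 3 to each interval gives
$$\sum_y\varphi(b+y)e^+(y)\le a\Big(\sum_ye^+(y)+\frac\mu4\Big).\tag{9}$$

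Finally, $1-U\le Q'+e^+=1-U+e^-$. Adding (7) and (9), and using (8) and $\mu\le\ell$, we obtain
$$A(b,\sigma)\le a\Big(\ell+\frac\ell4+\frac\mu4\Big)\le\frac32\,a\ell.$$
Lemma 1 completes the proof of (a).

*Part (b).* Let $M=m^2$ with $m\to\infty$, and let $T$ be uniform on $\{1,M\}$. Set $r(\delta)=1$ if $\delta\le3M$ and $\delta\bmod M\in\{1,\ldots,m\}$, and set $r(\delta)=0$ otherwise. We list the outcomes of two consecutive transmission times in the order $(1,1),(1,M),(M,1),(M,M)$.

The policy with $b=0$ and $\sigma(t)=t+m$ has cycle gains $m,2m,m,2m-1$ and mean cycle length $(M+1)/2+m$. Hence $G_{\rm opt}(1)\ge(3-o(1))/m$.

Now consider any position $b$ and threshold $\alpha\ge1$. Any $M$ consecutive ages carry a total gain of at most $m$.

- If $\alpha\le M$, the cycle lengths are $\alpha,\alpha-1+M,1,M$. The gains are at most $m,2m,1,m$, and the mean length is at least $M/2$. The average gain is at most $(2m+1/2)/M$.
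- If $\alpha>M$, a cycle of length $z$ has gain at most $m(z/M+1)$, and the mean length is $\alpha$. The average gain is at most $2m/M$.

Thus $G_{\rm th}(\infty)\le(2+o(1))/m$. ∎

## Appendix E: Proof of Corollary 1

By Appendix C with $B=1$ and small $x$, there is an instance with bounded $T$ and a policy $(0,\sigma_0)$ whose error $\bar p$ satisfies $(2-\epsilon)\bar p<\bar p_k(1)\le1$.

Choose an integer $t^*$ larger than every value of $\sigma_0(T)$. Modify the channel so that $T=t^*$ with probability $\zeta$, and $T$ has its original distribution otherwise. Set $\sigma_0(t^*)=t^*$. For $\delta\ge2t^*$, change $p(\delta)$ to an integer $p_0\ge(t^*+1)/\zeta^2$.

Consider an interval policy with $b+\sigma(t^*)>t^*$. When two consecutive transmission times equal $t^*$, its cycle contains $\sigma(t^*)$ ages. At most $t^*$ of them are below $2t^*$, and at least one is not. Because $\ell(\sigma)\le\sigma(t^*)$, its average error is at least $\zeta^2p_0/(t^*+1)\ge1$.

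Every other interval policy has $b=0$ and $\sigma(t^*)=t^*$, and it uses only ages below $2t^*$. These policies induce finitely many functions on the support of $T$. As $\zeta\to0$, their errors, and that of $(0,\sigma_0)$, converge to the values in the original instance. The strict inequality therefore persists for small $\zeta$. ∎

## Appendix F: Proof of Theorem 4

Fix an interval policy $(b,\sigma)$ with set $\mathcal S$ and $b<B$. Write $\varepsilon=\varepsilon(k,\rho)$. Divide $(0,\rho\mu]$ into $k-1$ cells with endpoints $\mu((1+\varepsilon)^i-1)$, for $0\le i\le k-1$. Two points $s,s'$ in the same cell satisfy $s'\le s+\varepsilon(s+\mu)$.

Let $s^*$ be the least point of $\mathcal S$ above $\rho\mu$. Form $\mathcal S'$ from $[s^*,\infty)$ and the largest point of $\mathcal S$ in each cell that meets $\mathcal S$. The resulting policy $(b,\sigma')$ has at most $k$ waiting intervals.

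For $t\le s^*$, we have $\sigma(t)\le\sigma'(t)\le\sigma(t)+\varepsilon(\sigma(t)+\mu)$. For $t>s^*$, we have $\sigma'(t)=t\le\sigma(t)$. Consequently,
$$\mathbb E\max\{\sigma(T),\sigma'(T)\}\le(1+2\varepsilon)\,\ell(\sigma).\tag{10}$$

*Part (a).* Here $T<s^*$ always, so
$$A(b,\sigma)\le A(b,\sigma')\le G_k(B)(1+2\varepsilon)\,\ell(\sigma).$$

*Part (b).* Take $\rho=k$ and $a=G_k(B')\ge G_{\rm th}(B')$. Markov's inequality gives $\mathbb P(T>s^*)\le1/k$. By Lemma 3 and (10),
$$\begin{aligned}A(b,\sigma)&\le A(b,\sigma')+a\,\mathbb E\big[(\sigma(T)-T+\mu)\mathbf 1_{\{T>s^*\}}\big]\\&\le a\big(\mathbb E\max\{\sigma(T),\sigma'(T)\}+\mu/k\big)\\&\le a(1+2\varepsilon+1/k)\,\ell(\sigma).\end{aligned}$$

Both parts now follow from Lemma 1. ∎

## Appendix G: Proof of Theorem 5

The upper bounds follow from Theorem 4 and $\Gamma\le1$. For the lower bounds, we use the following lemma.

**Lemma 5.** Let $\theta\in(0,1]$ be rational. Suppose that $B<\infty$ or $\theta(1+\theta)^{2k}\le1/4$. Then some instance with $p_0=1$, $p(\delta)\in\{0,1\}$, and $T_{\max}\le100(1+\theta)^{2k}\mu$ satisfies
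$$G_{\rm opt}(B)-G_k(B)\ge\theta/5000.$$

*Proof.* Use the family of Appendix C with
$$n=2k,\quad t_j=100M(1+\theta)^j,\quad \omega_j=\frac{\theta t_j}{100},\quad \mathcal G=[0,M)\cup\bigcup_{j\le n}[t_j,t_j+\omega_j).$$
Choose $M$ so that all $t_j$ and $\omega_j$ are integers, and so that $M\ge B$ if $B$ is finite. Then $\eta\le0.01$, $\mu\ge M$, $\omega_j\ge\theta M$, and $t_{j+1}-t_j=100\omega_j$.

Call the sets $[t_j,t_j+\omega_j)$ *windows*. Window $j$ is immediately preceded by at least $49\omega_j$ points outside $\mathcal G$. Hence an interval of length $z$ contains at most $\omega_n+z/50$ window points. If it starts at $0$ or at some $t_j+\omega_j$, it contains at most $z/50$.

Position $0$ with threshold $M$ shows that $G_{\rm opt}(B)\ge0.49$. Let $(b,\sigma)$ be a $k$-interval policy with average gain $a$ and mean cycle length $\ell$. We show that $G_{\rm opt}(B)\ge a+\theta/5000$. This is clear if $a\le0.31$, so assume $a>0.31$.

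*Step 1: bounds on $b$, $a$, and $\ell$.* If $b>M$, then $B=\infty$ and $\omega_n\le M/4$. Facts (F1)–(F2) then give $a\le0.25+0.02+0.01$, a contradiction. Thus $b\le M$, and
$$|\mathcal G\cap[b,b+s)|\le\min\{s,M\}+(M+s)/50.$$
By (F2), $\mathbb E\min\{\sigma(T),M\}\le\min\{M,\ell-M\}+\eta M$. Together with (F1), this gives
$$a\ell\le\min\{M,\ell-M\}+0.06\,\ell.$$
Therefore $a\le0.56$ and $\ell\le4M$. In particular, $\varphi-a\ge0.43$ on $\mathcal G$.

Define the *surplus* of a policy $(b',\sigma')$ as $A(b',\sigma')-a\,\ell(\sigma')$. The given policy has surplus zero. It suffices to find a policy with surplus at least $\theta M/1000$ and mean cycle length at most $5M$.

*Step 2: the case $b\ge\theta M/2$.* Use the policy $(0,\sigma+b)$. Its surplus is
$$\sum_{y=0}^{b-1}(\varphi(y)-a)\ge0.43\,b\ge\theta M/5,$$
and its mean cycle length is $\ell+b\le5M$.

*Step 3: the case $b<\theta M/2$.* By (F3), at least $n/2$ indices satisfy either $\sigma(t_j)=t_j$ or $\sigma(t_j)>t_{j+1}$. For each of them, change $\sigma(t_j)$ to $t_j+\omega_j-b$. Consider the effect on $\sum_{y=b}^{b+\sigma(t_j)-1}(\varphi(y)-a)$.

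- If $\sigma(t_j)=t_j$, the change adds $\omega_j-b\ge\omega_j/2$ points of $\mathcal G$. The sum increases by at least $\omega_j/5$.
- If $\sigma(t_j)>t_{j+1}$, the change removes an interval that starts at $t_j+\omega_j$ and has length at least $99\omega_j$. The mean of $\varphi$ on this interval is at most $0.03$, while $a>0.31$. The sum again increases by at least $\omega_j/5$.

Since $\mathbb P(T=t_j)\,\omega_j=\theta M/(100n)$, the new surplus is at least $\theta M/1000$. The new mean cycle length is at most $\ell+\theta M/100\le5M$. ∎

To finish the proof of Theorem 5, choose a rational $\theta\in[\xi/2,\xi]$, where
$$\xi=\begin{cases}\min\left\{1,\dfrac{\ln(\rho/100)}{2k}\right\},&B<\infty,\\[3mm]\min\left\{\dfrac{\ln(k+1)}{8k},\dfrac{\ln(\rho/100)}{2k}\right\},&B=\infty.\end{cases}$$
In both cases, $100(1+\theta)^{2k}\le\rho$. If $B=\infty$, then also
$$\theta(1+\theta)^{2k}\le\frac{(k+1)^{1/4}\ln(k+1)}{8k}\le\frac14,$$
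because $\ln(k+1)\le\sqrt k$ and $(k+1)^{1/4}\le2\sqrt k$.

Lemma 5 gives $\Gamma(k,\rho,B)\ge\xi/10000$. Since $\ln(\rho/100)\ge(\ln\rho)/8$ for $\rho\ge200$, both lower bounds follow. ∎
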